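\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Spikes, Cuts, and Parity]{Spikes, Cuts, and Parity: Graphs for Phase Retrieval\\ of Complex Measures at Arbitrary Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bodmann and Abouserie showed that a complex measure with $s$ atoms in $[0,\Lambda]$ is determined, up to a unimodular factor, by $M=|V|+2|E|$ intensities attached to the vertices and edges of a sufficiently large Ramanujan graph. Their guarantee holds wherever the vertices are placed in a frequency window $[-\Omega,\Omega]$ with $\Omega\Lambda<1/2$. We characterize the graphs with this property, for odd $s\ge3$ when $\Omega\Lambda<1/2$, and for all $s\ge2$ when $\Omega\Lambda\le c_*\sqrt{\ln s}$, where $c_*>0$ is an absolute constant. The condition is that deleting any $k\le s-1$ vertices leaves a component with at least $2s-k$ vertices, with one exception: if $s$ is even and $k=s-1$, then $s$ vertices are enough. The condition is necessary for every window, and it forces a graph of size $O(s)$ to contain a large expander. For $\Omega\Lambda<1/2$ and large $s$, the least $M$ that works for every placement lies between $12s-432$ and $24s$, compared with more than $159s$ in the earlier theorem. For $5$-regular Ramanujan graphs and $\Omega\Lambda<1/2$, we reduce the required number of vertices from more than $30s$ to $6s-5$, which is best possible when $s\equiv1\pmod 5$.
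\end{abstract}

\maketitle

\section{Introduction}

In crystallography and optics, detectors record intensities, and the phase of a signal has to be inferred. For vectors in $\mathbb C^N$, the number of intensities this takes is known to leading order: $4N-4$ generic ones suffice \cite{CEHV}, and topological obstructions permit at most a logarithmic saving \cite{HMW}. For $s$-sparse vectors, $4s-2$ generic intensities suffice \cite{WX}. A more structured design is due to Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}, who let pairs of linear measurements interfere along the edges of an expander graph. Expansion ensures that relative phases still reach many vertices after those with vanishing measurements are discarded.

When the support is not confined to a grid, the signal is a measure
$$\mu=\sum_{j=1}^s c_j\delta_{t_j},\qquad c_j\in\mathbb C,\quad t_j\in[0,\Lambda].$$
Beinert and Plonka \cite{BP} recover such measures from $O(s^2)$ Fourier intensities, under nondegeneracy assumptions and up to trivial ambiguities. Bodmann and Abouserie \cite{BA} obtain a linear count by combining the graph design with a bound on the number of roots of $\hat\mu$. They prove that for $\Omega\Lambda<1/2$, any $d$-regular Ramanujan graph, $d\ge3$, on
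\begin{equation}\label{eq:BA}
n>\frac{6(1+6/\ln(s/\Lambda\Omega))\,s}{1-2\sqrt{d-1}/d}
\end{equation}
frequencies in $[-\Omega,\Omega]$ gives $M=(d+1)n$ intensities that determine $\mu$ up to a unimodular factor. The constant is smallest for $d=8$, where $M>159s$.\footnote{The figure $70s$ quoted for $d=3$ in the introduction of \cite{BA} omits the factor $6$ in \eqref{eq:BA}.}

A notable feature of this theorem is that the frequencies are arbitrary. They need not be generic or equally spaced, and they may be assigned to the vertices in any order. We call a graph with this property \emph{$s$-universal}, and we ask which graphs are $s$-universal and how small they can be. The difficulty is that a breakdown of phase propagation does not by itself produce an ambiguity. When roots of $\hat\mu$ split the graph into many pieces, a second measure still has to match the data on all of them, and these conditions can far outnumber its $3s$ real parameters.

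We contribute two groups of results, for $s\ge2$.

\begin{itemize}
\item {\bf A characterization of universal graphs.} In an $s$-universal graph, deleting any $k\le s-1$ vertices leaves a component with at least $2s-k$ vertices, or with at least $s$ vertices if $s$ is even and $k=s-1$. This holds for all $\Omega$ and $\Lambda$. The condition is also sufficient if $s$ is odd and $\Omega\Lambda<1/2$, or if $\Omega\Lambda\le c_*\sqrt{\ln s}$; see Theorem~\ref{thm:main}. In the setting of \cite{BA}, this settles the question for all but finitely many $s$.

\item {\bf Bounds on the size of the measurement.} Every $s$-universal graph has $M\ge12s-432$, and if it has $O(s)$ vertices, then it contains an expander on at least $s$ vertices. For $\Omega\Lambda<1/2$ and large $s$, the value $M=24s$ is attained. For $\Omega\Lambda<1/2$, every $5$-regular Ramanujan graph with $n\ge6s-5$ is $s$-universal, whereas for each $s\equiv1\pmod5$ there is one with $n=6s-6$ that is not. See Theorems~\ref{thm:ram} and~\ref{thm:count}.
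\end{itemize}

The lower bounds concern guarantees valid for every placement, as in \cite{BA}. They do not apply to specially chosen frequencies.

Our condition is a variant of the integrity of a graph \cite{BES}, which has also been used to build blocking sets from expanders \cite{ABDN}. Apart from the exceptional case, its sufficiency follows from the argument of \cite{ABFM,BA} with a sharper, classical root count. The main new ingredients are the construction that proves necessity and the explanation of the parity effect.

Section~\ref{sec:prelim} fixes notation and collects facts about exponential sums. Section~\ref{sec:amb} constructs ambiguous pairs of measures, Section~\ref{sec:inj} completes the characterization, and Section~\ref{sec:size} derives the size bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $s\ge2$ and $\Omega,\Lambda>0$. Let $S_{[0,\Lambda],s}$ be the set of complex measures supported on at most $s$ points of $[0,\Lambda]$. We write $\hat\mu(\omega)=\sum_jc_je^{-2\pi i\omega t_j}$ and $[\mu]=\{\zeta\mu:|\zeta|=1\}$.

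Let $\Gamma=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$. A \emph{placement} is a choice of distinct points $v_1,\dots,v_n\in[-\Omega,\Omega]$. The measurement of \cite{BA} consists of the $M=|V|+2|E|$ numbers
$$|\hat\mu(v_j)|^2\quad(j\in V),\qquad |\hat\mu(v_j)-\hat\mu(v_k)|^2,\quad|\hat\mu(v_j)-i\hat\mu(v_k)|^2\quad(\{j,k\}\in E,\ j<k).$$

\begin{defn}
The graph $\Gamma$ is \emph{$s$-universal} if, for every placement, any $\mu,\nu\in S_{[0,\Lambda],s}$ with the same measurement satisfy $[\mu]=[\nu]$. For $0\le k\le s-1$, let
$$\beta_s(k)=\begin{cases}s-1&\text{if $s$ is even and $k=s-1$,}\\ 2s-1-k&\text{otherwise.}\end{cases}$$
An \emph{$s$-cut} is a set $Z\subset V$, possibly empty, such that $|Z|\le s-1$ and every component of $\Gamma-Z$ has at most $\beta_s(|Z|)$ vertices.
\end{defn}

It is convenient to center and rescale. Put $b=\pi\Omega\Lambda$ and $I=[-b,b]$, and let
$$\cE_N=\Bigl\{f(x)=\sum_{j=1}^Nc_je^{it_jx}:\ c_j\in\mathbb C,\ t_j\in[-1,1]\Bigr\}.$$
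The relation $\hat\mu(\omega)=e^{ix}f(x)$ with $x=-\pi\Lambda\omega$ identifies $S_{[0,\Lambda],s}$ with $\cE_s$, and the placed vertices with points of $I$. We call the $t_j$ the exponents of $f$. Note that $\cE_s$ is closed under complex conjugation. In these terms, phase propagation takes the following form.

\begin{lemma}\label{lem:prop}
Two functions $f,g\in\cE_s$ give the same measurement if and only if they vanish on the same set $Z$ of vertices and $f/g$ is a unimodular constant on each component of $\Gamma-Z$.
\end{lemma}

\begin{proof}
By polarization, the measurement is equivalent to the numbers $|\hat\mu(v_j)|^2$ for $j\in V$ and $\hat\mu(v_j)\overline{\hat\mu(v_k)}$ for $\{j,k\}\in E$. The former agree exactly when $|f|=|g|$ at the vertices. In that case, the latter agree exactly when $f/g$ has the same value at both ends of each edge of $\Gamma-Z$.
\end{proof}

\begin{lemma}\label{lem:roots}
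A nonzero $f\in\cE_N$ has at most $N-1$ roots in any interval of length less than $\pi$. In particular, this holds for $I$ if $\Omega\Lambda<1/2$.
\end{lemma}

\begin{proof}
By \cite[Part III, Problem 206.2]{PS}, a nonzero sum of $N$ terms $c_je^{it_jz}$ with real $t_j$ has at most $N-1+\ell(\max_j t_j-\min_j t_j)/2\pi$ roots in a closed vertical strip of width $\ell$.
\end{proof}

For even $s$ we also need to control the argument of an exponential sum that has the maximal number of roots. We identify $T,X\in\mathbb R^N$ with diagonal matrices, denote the means of their entries by $\av T,\av X$, and use the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ},
\begin{equation}\label{eq:hciz}
\Phi_N(T,X):=\int_{SU(N)}e^{i\tr(TUXU^*)}\,dU
=\frac{\prod_{p=1}^{N-1}p!}{i^{N(N-1)/2}}\cdot\frac{\det(e^{it_jx_k})_{j,k=1}^N}{\prod_{j<k}(t_k-t_j)(x_k-x_j)}.
\end{equation}
Here $dU$ is the Haar probability measure, and the second equality requires distinct entries. Since $\Phi_N$ is symmetric in the entries of $T$ and in those of $X$, we also use sets as arguments.

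\begin{lemma}\label{lem:cramer}
Let $T,X\subset\mathbb R$ have $N\ge2$ and $N-1$ elements, respectively, and suppose that $F(x)=\sum_{t\in T}c_te^{itx}$ vanishes on $X$. Then for $t\in T$ and $x\notin X$,
$$F(x)\,\Phi_{N-1}(T\setminus t,X)=\frac{i^{N-1}c_t}{(N-1)!}\prod_{u\in T\setminus t}(t-u)\prod_{y\in X}(x-y)\;\Phi_N(T,X\cup x).$$
\end{lemma}

\begin{proof}
Consider the matrix $(e^{iuy})$ with $u\in T$ and $y\in X\cup x$, listing $t$ and $x$ last. Replacing its last row by the values of $F$, namely $(0,\dots,0,F(x))$, multiplies the determinant by $c_t$. Expand along this row and apply \eqref{eq:hciz} to both determinants.
\end{proof}

The next lemma expresses the known asymptotic normality of $\tr(TUXU^*)$; see \cite{Col}. We include a short proof, which follows the eigenfunction method of Meckes \cite{Mec}.

\begin{lemma}\label{lem:clt}
For $T\in[-1,1]^N$ and $X\in I^N$ there is $r\in[e^{-b^2},1]$ such that
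$$\bigl|e^{-iN\av T\av X}\Phi_N(T,X)-r\bigr|\le\frac{6b^2}N .$$
Moreover, $|\partial_{t_j}\Phi_N-i\av X\Phi_N|\le b/\sqrt N$ for each $j$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. Let $Y=UXU^*$. The entry $Y_{jj}$ has mean $\av X$ and variance $\sum_k(x_k-\av X)^2/(N(N+1))\le b^2/N$. Differentiating under the integral gives the second claim.

Equip $SU(N)$ with the Hilbert--Schmidt metric. Its Laplacian has spectral gap $N-1/N\ge N/2$, and $\Delta Y=-2N(Y-\av X\mathrm{Id})$. Hence $W=\tr(TY)-N\av T\av X$ satisfies $\Delta W=-2NW$. Let
$$G=\frac{|\nabla W|^2}{2N}=\frac{\|[T,Y]\|_{HS}^2}{2N}\le2b^2 .$$
The derivative of $G$ in a unit direction $H\in\mathfrak{su}(N)$ is at most
$$N^{-1}\|[T,Y]\|_{HS}\,\|[T,[H,Y]]\|_{HS}\le8b^2/\sqrt N$$
in absolute value. By the Poincar\'e inequality, the standard deviation of $G$ is at most $12b^2/N$. For $\varphi(\xi)=\mathbb Ee^{i\xi W}$, integration by parts gives $\varphi'(\xi)=-\xi\,\mathbb E[Ge^{i\xi W}]$. Thus $|\varphi'+\xi(\mathbb EG)\varphi|\le12\xi b^2/N$ on $[0,1]$. Integrating proves the first claim with $r=e^{-\mathbb EG/2}$.
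\end{proof}

We apply this with the small parameter $\eta=be^{3b^2}/\sqrt s$. If
\begin{equation}\label{eq:window}
\Omega\Lambda\le c_*\sqrt{\ln s}
\end{equation}
and $3\pi^2c_*^2\le1/4$, then $\eta\le\pi c_*\sqrt{\ln s}\,s^{-1/4}\le\pi c_*$. From now on, $c_*>0$ is a sufficiently small absolute constant, and the constants implicit in $O(\eta)$ are absolute and independent of $c_*$.

\begin{cor}\label{cor:phi}
Assume \eqref{eq:window} and let $N\ge s-1$. For $T\in[-1,1]^N$ and $X\in I^N$, there is $r\in[e^{-b^2},1]$ with
\begin{equation}\label{eq:phi}
\Phi_N(T,X)=re^{iN\av T\av X}(1+O(\eta)),\qquad \frac{\partial_{t_j}\Phi_N}{\Phi_N}=i\av X+O(\eta).
\end{equation}
In particular, a nonzero $f\in\cE_N$ has at most $N-1$ distinct roots in $I$.
\end{cor}

\begin{proof}
The estimates follow from Lemma~\ref{lem:clt}, because $N\ge s/2$ and $b\le e^{b^2}$. They show that the determinant in \eqref{eq:hciz} does not vanish when the entries are distinct.
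\end{proof}

\section{Main Results}

\subsection{Ambiguities}\label{sec:amb}

We compare $f$ with its conjugate $\bar f$, the twin image familiar from Fourier phase retrieval. The two have the same modulus, and their quotient is constant on the level sets of
$$\psi_f=\im f/\re f .$$
We regard $\psi_f$ as a quotient of real-analytic functions, with common zeros cancelled. Each component of $\Gamma-Z$ will be placed in its own level set, so the number of components is irrelevant. What we need is a function with $k$ roots for which a whole interval of level sets has at least $\beta_s(k)$ points.

We first solve the limiting problem in which all these points merge at the origin. Consider three cases:
\begin{equation}\label{eq:cases}
\begin{array}{llll}
\text{(i)}&s\text{ odd},&p=(s-1)/2,&q=s-1;\\
\text{(ii)}&s\text{ even},&p=(s-2)/2,&q=s-1;\\
\text{(iii)}&s\text{ even},&p=s-1,&q=(s-2)/2.
\end{array}
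\end{equation}

\begin{lemma}\label{lem:mom}
In each case of \eqref{eq:cases}, there are distinct $t_1,\dots,t_s\in(-1,1)$ and nonzero real $c_1,\dots,c_s$ with the following property. Among the moments $m_l=\sum_jc_jt_j^l$, the first nonzero one of even order is $m_{2p}$, and the first nonzero one of odd order is $m_{2q+1}$.
\end{lemma}

\begin{proof}
Let $P$ be a monic polynomial whose roots are simple, lie in $(-1,1)$, and are symmetric about $0$. Take its degree to be $s$ in cases (i) and (iii), and $s-1$ in case (ii). Thus $P$ is odd in the first two cases and even in the third. Choose $a\in(0,1)$ with $P(a)\ne0$, and put
$$\text{(i)}\ \ D(w)=P(w)+\delta,\qquad\text{(ii)}\ \ D(w)=P(w)+\frac{\delta}{w-a},\qquad\text{(iii)}\ \ D(w)=P(w)+\delta w.$$
For small $\delta>0$, the function $1/D$ has exactly $s$ poles, all simple and in $(-1,1)$. In case (ii) this follows from $1/D=(w-a)/((w-a)P+\delta)$. Define $c_j$ and $t_j$ by
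$$\frac1{D(w)}=\sum_{j=1}^s\frac{c_j}{w-t_j}=\sum_{l\ge0}m_lw^{-l-1}\qquad(|w|>1).$$
The odd and even parts of this function are
$$\frac{D(-w)-D(w)}{2D(w)D(-w)}\qquad\text{and}\qquad\frac{D(-w)+D(w)}{2D(w)D(-w)} .$$
Their exact orders at infinity are $w^{-s}$ and $w^{-2s}$ in case (i). In case (ii) they are $w^{1-s}$ and $w^{-2s}$, because $D(w)+D(-w)=2a\delta/(w^2-a^2)$. In case (iii) they are $w^{1-2s}$ and $w^{-s}$. In each case, these orders equal $w^{-2p-1}$ and $w^{-2q-2}$.
\end{proof}

Next we split the multiple zeros by moving both the coefficients and the exponents.

\begin{prop}\label{prop:twin}
For all $b>0$ and $0\le k\le s-1$, there is $f\in\cE_s$ with at least $k$ distinct roots in $I$ such that $\psi_f$ has at least $\beta_s(k)$ simple zeros in the interior of $I$.
\end{prop}

\begin{proof}
For real parameters $(c,t)\in\mathbb R^{2s}$, write $f(x)=\sum_jc_je^{it_jx}=A(x^2)+ixB(x^2)$, where
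$$A(y)=\sum_{l\ge0}\frac{(-1)^lm_{2l}}{(2l)!}y^l,\qquad B(y)=\sum_{l\ge0}\frac{(-1)^lm_{2l+1}}{(2l+1)!}y^l .$$
At the parameters given by Lemma~\ref{lem:mom}, $A$ and $B$ vanish at $0$ to the exact orders $p$ and $q$.

For small $\epsilon>0$, we want $B$ to vanish at the nodes $\epsilon,2\epsilon,\dots,q\epsilon$. We want $A$ to vanish at $\epsilon,2\epsilon,\dots,p\epsilon$ in cases (i) and (ii), and at $0,\epsilon,\dots,(p-1)\epsilon$ in case (iii). Equivalently, the divided differences of $A$ and $B$ on the initial segments of their lists of nodes should vanish. These $p+q$ divided differences are smooth in $(c,t,\epsilon)$, including at $\epsilon=0$. There they are nonzero multiples of
$$m_0,m_2,\dots,m_{2p-2},\qquad m_1,m_3,\dots,m_{2q-1}.$$
The Jacobian of $(c,t)\mapsto(m_0,\dots,m_{2s-1})$ is a confluent Vandermonde matrix with $s$ of its columns multiplied by the nonzero numbers $c_j$, so it is invertible. The implicit function theorem therefore provides solutions $(c(\epsilon),t(\epsilon))$ that converge to the initial parameters as $\epsilon\to0$. By Hurwitz's theorem, the prescribed zeros of $A$ and $B$ are simple and are the only ones near $0$. We fix $\epsilon$ so small that $f\in\cE_s$ and $\sqrt{s\epsilon}<\min\{b,1\}$.

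In case (iii), $f$ vanishes at the $s-1$ points $\pm\sqrt{l\epsilon}$, $0\le l\le q$. The function $\psi_{if}=-A(x^2)/(xB(x^2))$ has simple zeros at $0$ and at $\pm\sqrt{l\epsilon}$ for $q<l\le s-2$. These are $s-1$ points, so $if$ proves the claim for even $s$ and $k=s-1$.

All remaining values of $k$ satisfy $k\le2p$, with $p$ as in case (i) or (ii). In these cases $\im f$ has the $2s-1$ simple zeros $\pm\sqrt{l\epsilon}$, $0\le l\le s-1$. The function $f$ vanishes at exactly $2p$ of them, which form a set $R$. Since $2p\le s$, Lemma~\ref{lem:roots} allows us to interpolate arbitrary values on $R$ by a sum $h$ with the same exponents as $f$. Choose $h=0$ at $k$ points of $R$ and $h=1$ at the others.

Let $\delta>0$ be small. Then $\im(f+\delta h)$ still has simple zeros on $R$, and its other $2s-1-2p$ simple zeros move only slightly. The real part of $f+\delta h$ is nonzero at all of these points except for the $k$ chosen ones, where $f+\delta h$ vanishes. Hence $\psi_{f+\delta h}$ has at least $2s-1-k$ simple zeros in the interior of $I$.
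\end{proof}

\begin{thm}\label{thm:nec}
Let $\Omega,\Lambda>0$ be arbitrary. If $\Gamma$ has an $s$-cut, then there are a placement and measures $\mu,\nu\in S_{[0,\Lambda],s}$ with $[\mu]\ne[\nu]$ that give the same measurement. They can be chosen with $|\hat\mu|=|\hat\nu|$ on all of $\mathbb R$.
\end{thm}

\begin{proof}
Let $Z$ be an $s$-cut and take $f$ from Proposition~\ref{prop:twin} with $k=|Z|$. Near each of its simple zeros, $\psi_f$ is a local diffeomorphism, and $\re f$ is nonzero in a punctured neighborhood. Thus, for every sufficiently small $\lambda\ne0$, there are $\beta_s(k)$ points of $I$ at which $\psi_f=\lambda$ and $f\neq0$. At these points,
$$f/\bar f=(1+i\lambda)/(1-i\lambda).$$
Place $Z$ at roots of $f$, and place the components of $\Gamma-Z$ in such level sets, using a different $\lambda$ for each component. By Lemma~\ref{lem:prop}, $f$ and $\bar f$ give the same measurement. They are not proportional, since their quotient varies with $\lambda$.
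\end{proof}

\subsection{Injectivity}\label{sec:inj}

For even $s$ and $k=s-1$, the construction gives level sets with $s-1$ points, although counting roots would allow $s$. The next result shows that this loss is unavoidable under \eqref{eq:window}, for any pair of signals. The parity enters through a factor $i^s$, which decides whether $g/f$ passes through $1$ across the unit circle or along it.

\begin{prop}\label{prop:parity}
Let $s$ be even and assume \eqref{eq:window}. Let $Z,K\subset I$ be disjoint, with $|Z|=s-1$ and $|K|=s$. If $f,g\in\cE_s$ are distinct, vanish on $Z$, and agree on $K$, then $|f(x)|\ne|g(x)|$ for every $x\in I\setminus(Z\cup K)$.
\end{prop}

\begin{proof}
The function $h=f-g$ vanishes on the $2s-1$ points of $X=Z\cup K$, so $h\notin\cE_{2s-1}$ by Corollary~\ref{cor:phi}. Hence $f$ and $g$ have disjoint sets of exponents $T_f$ and $T_g$, each of size $s$, and all their coefficients are nonzero. Put $T=T_f\cup T_g$.

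For $t\in T_f$, the coefficient of $e^{itx}$ is the same in $h$ and in $f$. We apply Lemma~\ref{lem:cramer} to both functions and divide. For $x\in I\setminus X$, this gives
\begin{equation}\label{eq:rho}
\rho(x):=\frac{h(x)}{f(x)}=i^s\,\frac{(s-1)!}{(2s-1)!}\prod_{u\in T_g}(t-u)\prod_{y\in K}(x-y)\cdot Q(t,x),
\end{equation}
where
$$Q(t,x)=\frac{\Phi_{2s}(T,X\cup x)}{\Phi_{2s-1}(T\setminus t,X)}\cdot\frac{\Phi_{s-1}(T_f\setminus t,Z)}{\Phi_s(T_f,Z\cup x)} .$$
By \eqref{eq:phi} and $4b/s\le4\eta\le1$,
\begin{equation}\label{eq:small}
0<|\rho(x)|\le2e^{2b^2}(4b/s)^s=O(\eta).
\end{equation}
Since $s$ is even, the factor in front of $Q$ in \eqref{eq:rho} is real. Our aim is to show that $\arg Q=O(\eta)$.

By \eqref{eq:phi}, the argument of the first quotient in $Q$ is, modulo $2\pi$ and up to $O(\eta)$,
$$\av T\bigl((2s-1)\av X+x\bigr)-(2s\av T-t)\av X=tx-(t-\av T)(x-\av X).$$
Treating the second quotient in the same way, we obtain
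\begin{equation}\label{eq:arg}
\arg Q(t,x)=(\av T-\av{T_f})(x-\av Z)+(t-\av T)(\av X-\av Z)+O(\eta)\pmod{2\pi}.
\end{equation}

We first compare the means of the exponents. By Lemma~\ref{lem:cramer}, $g/f$ is a constant multiple of $\Phi_s(T_g,Z\cup x)/\Phi_s(T_f,Z\cup x)$. Its argument is therefore $\theta+(\av{T_g}-\av{T_f})x+O(\eta)$, with $\theta$ independent of $x$. On the other hand, $g/f=1-\rho=1+O(\eta)$. So the affine function $\theta+(\av{T_g}-\av{T_f})x$ stays within $O(\eta)$ of $2\pi\mathbb Z$ on $I\setminus X$, and by continuity on $I$. As $I$ is connected and $\eta$ is small, $b\,|\av{T_g}-\av{T_f}|=O(\eta)$. Since $\av T=(\av{T_f}+\av{T_g})/2$, the first term in \eqref{eq:arg} is $O(\eta)$.

Next we compare the means of the roots. Choose $t_1<t_2$ in $T_f$ with $t_2-t_1\le2/(s-1)$. The left side of \eqref{eq:rho} does not depend on $t$, so $Q(t_1,x)/Q(t_2,x)$ is real. The sets $T_f\setminus t_1$ and $T\setminus t_1$ arise from $T_f\setminus t_2$ and $T\setminus t_2$ by moving one entry from $t_1$ to $t_2$. Integrating the second estimate in \eqref{eq:phi} gives
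$$\frac{Q(t_1,x)}{Q(t_2,x)}=\exp\Bigl((t_2-t_1)\bigl(i\av Z-i\av X+O(\eta)\bigr)\Bigr).$$
The exponent has modulus $O(b/s+\eta)=O(\eta)<\pi$, so its imaginary part must vanish. Dividing by $t_2-t_1$ yields $\av X-\av Z=O(\eta)$. Hence the second term in \eqref{eq:arg} is $O(\eta)$ as well.

It follows that $\arg\rho(x)$ lies within $O(\eta)$ of $\pi\mathbb Z$. Together with \eqref{eq:small}, this gives $2|\re\rho|\ge|\rho|>|\rho|^2$ when $c_*$ is small enough. Therefore $|g/f|^2-1=|\rho|^2-2\re\rho\ne0$.
\end{proof}

We can now state the characterization.

\begin{thm}\label{thm:main}
There is an absolute constant $c_*>0$ for which the following holds. Let $s\ge2$ and let $\Gamma$ be a graph.
\begin{enumerate}
\item[(a)] Suppose that $s$ is odd and $\Omega\Lambda<1/2$, or that $\Omega\Lambda\le c_*\sqrt{\ln s}$. Then $\Gamma$ is $s$-universal if and only if it has no $s$-cut.
\item[(b)] Suppose that $\Omega\Lambda<1/2$, with $s$ of either parity. If $\Gamma-Z$ has a component with at least $2s-|Z|$ vertices whenever $|Z|\le s-1$, then $\Gamma$ is $s$-universal.
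\end{enumerate}
\end{thm}

\begin{proof}
Necessity in (a) is Theorem~\ref{thm:nec}. For the remaining claims, suppose that $f,g\in\cE_s$ give the same measurement for some placement, and that $f\ne\zeta g$ for all unimodular $\zeta$. By Lemma~\ref{lem:roots} or Corollary~\ref{cor:phi}, nonzero elements of $\cE_s$ and $\cE_{2s}$ have at most $s-1$ and $2s-1$ distinct roots in $I$, respectively.

Let $Z$ be the set of vertices at which $f$ and $g$ vanish. At least one of the two functions is nonzero, so $|Z|\le s-1$. On a component $K$ of $\Gamma-Z$ we have $f=\zeta_Kg$ with $|\zeta_K|=1$. The nonzero function $f-\zeta_Kg\in\cE_{2s}$ vanishes on $Z\cup K$, so $|K|\le2s-1-|Z|$. This proves (b).

It also shows that $Z$ is an $s$-cut, unless $s$ is even, $|Z|=s-1$, and some component $K$ has exactly $s$ vertices. In that case the hypothesis of (a) gives \eqref{eq:window}, and Proposition~\ref{prop:parity} applies to $f$ and $\zeta_Kg$. Since $|f|=|g|$ at every vertex, we conclude that $V=Z\cup K$. But then $|V|=2s-1$, and the empty set is an $s$-cut.
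\end{proof}

\noindent\textit{Remark.} For $\Omega\Lambda<1/2$, the theorem leaves a gap only for the finitely many even $s$ with $c_*\sqrt{\ln s}<\Omega\Lambda$. For these, the necessary and the sufficient condition differ by one vertex at $|Z|=s-1$. For odd $s$, the window enters only through the nonvanishing of $\Phi_s$ and $\Phi_{2s}$. A preprint of Novak \cite[Theorem 1.2]{Nov} asserts this for $\Omega\Lambda$ up to a constant multiple of $s$, which would enlarge the range accordingly. We do not use that result.

\subsection{The size of universal graphs}\label{sec:size}

By Theorem~\ref{thm:nec}, an $s$-universal graph cannot be broken into components of size less than $s$ by deleting fewer than $s$ vertices. A standard splitting argument (see \cite{LT,Kri}) turns this into a converse to the use of expanders in \cite{BA}.

\begin{cor}\label{cor:exp}
Let $\Gamma$ be $s$-universal with $n$ vertices, for some $\Omega,\Lambda>0$, and put $\epsilon=s/(n\log_2(2n/s))$. Then there is $H\subset V$ with $|H|\ge s$ such that every $U\subset H$ with $|U|\le|H|/2$ has at least $\epsilon|U|$ neighbors in $H\setminus U$.
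\end{cor}

\begin{proof}
Note that $n\ge2s$, since the empty set is not an $s$-cut. Suppose that there is no such $H$, and start with the single piece $V$. As long as some piece $H$ has at least $s$ vertices, choose $U\subset H$ violating the conclusion, delete its neighbors in $H\setminus U$, and replace $H$ by $U$ and the remainder.

Each time a vertex belongs to the chosen set $U$, the size of its piece is at least halved. This happens at most $\log_2(2n/s)$ times for each vertex. So fewer than $\epsilon n\log_2(2n/s)=s$ vertices are deleted, and they form an $s$-cut, a contradiction.
\end{proof}

\noindent\textit{Examples.} A planar graph splits into components of size less than $s$ after deleting $O(n/\sqrt s)$ vertices \cite{LT}. Thus planar $s$-universal graphs need at least a constant times $s^{3/2}$ vertices.

Deleting $k\ge1$ vertices from a cycle can leave components of size at most $\beta$ exactly when $n\le k(\beta+1)$. Under the assumptions of Theorem~\ref{thm:main}(a), the $n$-cycle is therefore $s$-universal if and only if $n\ge s^2$ for odd $s$, and if and only if $n\ge s^2-3$ for even $s\ge4$.

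\medskip

We turn to the constant in \eqref{eq:BA}. For a connected $d$-regular graph, let $\lambda_1$ be the smallest nonzero eigenvalue of the normalized Laplacian. As in \cite{BA}, the graph is called \emph{Ramanujan} if $\lambda_1\ge1-2\sqrt{d-1}/d$. The following lemma is a variant of the usual spectral separation inequalities; compare \cite{Hae,ABDN}.

\begin{lemma}\label{lem:spec}
Let $\Gamma$ be connected and $d$-regular with $\lambda_1\ge\gamma>0$. If every component of $\Gamma-Z$ has at most $(n-|Z|)/2$ vertices, then $|Z|\ge\gamma(n-|Z|)$.
\end{lemma}

\begin{proof}
For a union $K$ of components, let $e(K)$ be the number of edges from $K$ to $Z$, and put $\sigma(K)=e(K)-\gamma d|K|$. Since $e(V\setminus Z)\le d|Z|$, it suffices to show that $\sigma(V\setminus Z)\ge0$. This is clear unless some component $K$ has $\sigma(K)<0$.

In that case, let $L=V\setminus(Z\cup K)$, so that $|L|\ge|K|$. The function $|L|\mathbf 1_K-|K|\mathbf 1_L$ has mean zero, and the spectral gap inequality for it reads $|L|^2\sigma(K)+|K|^2\sigma(L)\ge0$. Hence $\sigma(L)\ge-\sigma(K)$, as required.
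\end{proof}

\begin{thm}\label{thm:ram}
Let $s\ge2$, $\Omega\Lambda<1/2$ and $0<\gamma\le1/3$. Every connected regular graph with $\lambda_1\ge\gamma$ and
$$n>(1+1/\gamma)(s-1)$$
vertices is $s$-universal. In particular, every $5$-regular Ramanujan graph with $n\ge6s-5$ is $s$-universal. If $s\equiv1\pmod5$, then there is a $5$-regular Ramanujan graph with $n=6s-6$ that is not $s$-universal for any $\Omega,\Lambda$.
\end{thm}

\begin{proof}
We verify the condition in Theorem~\ref{thm:main}(b). Suppose that $|Z|=k\le s-1$ and that all components of $\Gamma-Z$ have at most $2s-1-k$ vertices. Since $\Gamma$ is connected and $n\ge4s-3\ge2s$, we have $k\ge1$. Thus $n-k\ge2(2s-1-k)$, and Lemma~\ref{lem:spec} gives $n\le(1+1/\gamma)k$, a contradiction. For $5$-regular Ramanujan graphs we take $\gamma=1/5$.

For the last claim, take five disjoint copies of the complete graph $K_5$ and five further vertices $z_1,\dots,z_5$. Join $z_j$ to the $j$th vertex of each copy. The resulting graph $\Gamma_0$ is $5$-regular and has $30$ vertices. Each adjacency eigenvalue $\kappa\in\{4,-1,-1,-1,-1\}$ of $K_5$ contributes six eigenvalues of $\Gamma_0$: the number $\kappa$ four times, and the two roots of $\lambda(\lambda-\kappa)=5$. These roots are $5,-1$ for $\kappa=4$, and $(-1\pm\sqrt{21})/2$ for $\kappa=-1$. So the second largest eigenvalue is $4=2\sqrt{5-1}$.

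Hall, Puder and Sawin \cite{HPS} proved that every connected loopless $d$-regular graph has, for each $r$, an $r$-fold cover whose new adjacency eigenvalues are at most $2\sqrt{d-1}$. With $r=(s-1)/5$, such a cover of $\Gamma_0$ is a Ramanujan graph on $6s-6$ vertices. The preimage of $\{z_1,\dots,z_5\}$ has $s-1$ vertices, and deleting it leaves components with at most $s-1$ vertices. Theorem~\ref{thm:nec} applies.
\end{proof}

Finally, we allow arbitrary graphs. The lower bound uses a vertex deletion argument of Edwards and Farr \cite{EF}, which we reproduce.

\begin{lemma}\label{lem:frag}
Every graph with $n$ vertices and $M=|V|+2|E|$ can be broken into components of size less than $s$ by deleting at most $M/12+3n/s$ vertices.
\end{lemma}

\begin{proof}
Let $w(d)=\max\{0,1-3/(d+1)\}$. We show by induction on $n$ that deleting at most $\sum_vw(\deg v)$ vertices leaves a graph of treewidth at most $2$.

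If some vertex has degree at most $2$, remove it, and make its neighbors adjacent if there are two. No degree increases, and a deletion set for the smaller graph also works for the original one. Otherwise, delete a vertex of maximal degree $d\ge3$. The weight of each neighbor drops by at least $3/(d(d+1))$, so the total weight drops by at least $w(d)+3/(d+1)=1$. This completes the induction. Since $(d-5)^2\ge0$, we have $w(d)\le(d+1)/12$, so at most $M/12$ vertices are deleted.

Now root a tree decomposition of the remaining graph with bags of size at most $3$. Choose a lowest node whose subtree contains at least $s$ vertices of the graph, and delete its bag. The other vertices in that subtree then lie in components of size less than $s$, which we set aside. Each such step disposes of at least $s$ vertices, so there are at most $n/s$ steps.
\end{proof}

For the upper bound, we use a first moment estimate in the pairing model, in the manner of Bollob\'as \cite{Bol}.

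\begin{lemma}\label{lem:rand}
With probability tending to $1$ as $s\to\infty$, a uniformly random $5$-regular graph on $n=4s$ vertices satisfies the graph condition in Theorem~\ref{thm:main}(b).
\end{lemma}

\begin{proof}
Order the $5n$ half-edges uniformly at random and pair them consecutively. The result is simple with probability bounded away from zero, and conditioned on this it is uniform. So it suffices to work in this model.

Suppose that the condition fails for a set $Z$ of size $zn$, $0\le z\le1/4$, and put $u=1/2-z$. All components of $\Gamma-Z$ have at most $un$ vertices. Merge two of them as long as both have fewer than $n/8$ vertices. We obtain a partition of $V\setminus Z$ into at most nine parts with no edges between them. Their sizes $k_in$ satisfy $k_i\le u$, and at most one $k_i$ is less than $1/8$. There are $n^{O(1)}$ choices of sizes. For each choice there are at most $e^{nH}$ partitions, where $H=-z\ln z-\sum_ik_i\ln k_i$.

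Fix a partition and label each half-edge by its part, with label $0$ for $Z$. The sequence of labels is uniformly distributed on at least $n^{-O(1)}e^{5nH}$ possibilities. Give the labels the weights $w_0=\frac35z$ and $w_i=\frac53k_i$. Each possible sequence then has product weight $e^{-5nH}(5/3)^{5n(1-2z)}$. The sequences that pair no two different nonzero labels have total weight at most $\Sigma^{5n/2}$, where
$$\Sigma=w_0^2+2w_0\sum_{i\ge1}w_i+\sum_{i\ge1}w_i^2=\tfrac9{25}z^2+2z(1-z)+\tfrac{25}9\sum_ik_i^2 .$$
Use $\ln\Sigma\le\Sigma-1$ and set $\varphi(k)=-\ln k+\frac{125}{18}k$. The expected number of partitions with the given sizes and no edges between the parts is then at most $n^{O(1)}e^{nF}$, where
$$F=-z\ln z+\sum_ik_i\varphi(k_i)+\tfrac9{10}z^2+5z(1-z)-\tfrac52-5(1-2z)\ln\tfrac53 .$$

The function $\varphi$ is convex and $\varphi(1/8)<\varphi(1/4)=3.122\ldots$. Hence $\varphi(k)\le\varphi(u)$ for $1/8\le k\le u$. For $k<1/8$, we have
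$$k(\varphi(k)-\varphi(u))\le k(-\ln k-2.25)\le e^{-3.25}<0.04 .$$
Thus $F\le\Psi(z)+0.04$, where $\Psi$ is obtained from $F$ by replacing the sum with $(1-z)\varphi(1/2-z)$. For $0<z\le1/4$,
$$\Psi'(z)=\ln\frac uz+\frac{1-z}u+\Bigl(\frac{125}9-\frac{41}5\Bigr)z+\Bigl(4+10\ln\frac53-\frac{125}{12}\Bigr)\ge0+2+0-1.31>0 .$$
Finally,
$$\Psi(\tfrac14)=\ln4+\tfrac{125}{96}+\tfrac{159}{160}-\tfrac52-\tfrac52\ln\tfrac53<-0.09 .$$
So $F<-0.05$ in all cases, and the union bound completes the proof.
\end{proof}

\begin{thm}\label{thm:count}
For all $s\ge2$ and $\Omega,\Lambda>0$, every $s$-universal graph uses $M\ge12s-432$ intensities. If $\Omega\Lambda<1/2$ and $s$ exceeds an absolute constant, then there is an $s$-universal graph with $M=24s$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:nec} and Lemma~\ref{lem:frag}, an $s$-universal graph satisfies $M/12+3n/s\ge s$. If $M<12s$, then $n\le M<12s$, and hence $M\ge12s-36n/s\ge12s-432$. The second claim follows from Lemma~\ref{lem:rand} and Theorem~\ref{thm:main}(b), because a $5$-regular graph on $4s$ vertices has $M=24s$.
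\end{proof}

For large $s$, the leading constant in the count of \cite{BA} can thus be divided by more than $6$, but not by $14$, if the guarantee is to hold for every placement. We have not determined the optimal constant between $12$ and $24$. By Theorem~\ref{thm:main}, finding it is a question about graphs alone, and its value does not depend on $\Omega$ or $\Lambda$.

\end{document}
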